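\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\sR}{\mathsf R}
\newcommand{\sA}{\mathsf A}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bi}{\mathbf i}
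\newcommand{\bj}{\mathbf j}
\newcommand{\bk}{\mathbf k}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\tO}{\widetilde O}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Signal strength in unknown noise]{Can weak factors be measured in unknown noise? Uniform inference for signal strength under heteroskedasticity and clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetric or rectangular data matrix is the sum of a bounded-rank signal with delocalized directions and of noise. The noise is heteroskedastic, possibly non-Gaussian with all moments bounded, and correlated within known clusters of bounded size. Its covariances are unknown and are subject only to a non-degeneracy condition. For a signal strength that is separated from the other strengths, we construct a confidence set whose coverage tends to the nominal level uniformly, from zero strength, through the critical window, to arbitrarily strong signals. Above an explicit threshold the set shrinks to the truth, which no uniformly valid set based on the eigenvalues of the data can do. The threshold cannot be lowered in factor models with separable Gaussian noise. The statistic is an eigenvalue of a Bethe Hessian, and we prove that near the threshold it follows the transition process of Bykhovskaya, Gorin, and Sodin.
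\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Before using an estimated factor, one would like to know how strong it is. \citet{BGS}, henceforth BGS, answer this question for i.i.d.\ Gaussian noise. They show that near the phase transition of \citet{BBP} the relevant eigenvalue is described by a \emph{transition process} $\cT(\Theta)$, and they invert its quantiles to obtain confidence intervals.

Economic panels do not have i.i.d.\ Gaussian noise. Volatility differs across series and over time, errors are skewed, and related series share idiosyncratic shocks. BGS single out the approximate factor model as a setting of particular interest. In their Section 6 they conjecture that their method extends to it, and they propose to fit the noise spectrum and plug it into the formulas of \citet{Onatski}.

There are two difficulties. First, when the noise is not isotropic, the position of an outlier depends on the direction of the signal as well as on its strength. Second, in the critical window the spectral edge has to be known with an error $o(N^{-2/3})$, while the noise has of order $N^2$ unknown parameters. This paper resolves both difficulties for noise that is heteroskedastic and clustered.

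\subsection{Models and results}

We observe an $N\times N$ symmetric matrix $A=P+W$, where $P$ has bounded rank and delocalized eigenvectors. A factor model is brought to this form by symmetrization. The indices are split into known clusters of bounded size, and the blocks of $W$ corresponding to different pairs of clusters are independent. Each block has its own unknown law, subject to moment bounds and a non-degeneracy condition. No smoothness or separability of the variances is assumed.

To test that the $q$th strength equals $\theta$, we modify the data in a way that depends on $\theta$. If all clusters are singletons and no signal is very strong, the modified matrix is
$$
 \mathbf H_{ij}=A_{ij}+\frac{A_{ij}^3}{\theta^2}\quad(i\ne j),\qquad \mathbf H_{ii}=-\frac1\theta\sum_{j\ne i}A_{ij}^2 .
$$
Assume that the $q$th strength is separated from the others. Under the hypothesis, and for $\theta$ near a threshold $\theta^c$, we prove that in distribution
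\begin{equation}\label{eq_intro}
 \kappa_1\Bigl(\frac{\lambda_q(\mathbf H)}{\theta}-1\Bigr)\approx\cT(\Theta)-\Theta^2,\qquad \Theta=\kappa_2\Bigl(\frac{\theta}{\theta^c}-1\Bigr).
\end{equation}
The direction of the signal does not appear, and the noise enters only through three numbers. Here $(\theta^c)^2$ is the largest eigenvalue of the matrix of variances, and $\kappa_1=\sum_iR_i$, $\kappa_2=\sum_iR_i^2$, where $R$ is the corresponding eigenvector normalized by $\sum_iR_i^3=1$. All three can be estimated from the squared entries of the data. Further above the threshold the statistic is Gaussian, with a variance that we also estimate. Inverting these tests gives our main result, Theorem \ref{Theorem_coverage}: a confidence set computed from the data whose coverage tends to the nominal level uniformly over strengths in $[0,\infty)$.

\subsection{Econometrics and statistics contributions}

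Earlier work on strengths under unknown heteroskedasticity concerns point estimation or signals far above the threshold. \citet{CWC} give confidence intervals for eigenvalues when the noise is asymmetric, has independent entries, and is dominated by the signal. \citet{BCLQ} point out that outliers depend on both the variance profile and the directions, and they estimate strengths by random splitting. We know of no earlier confidence set that is valid at the threshold under unknown heteroskedasticity, even without clustering.

Two short results show why the answer has this form. By Proposition \ref{Prop_eigenvalues}, a uniformly valid confidence set based on the eigenvalues of the data cannot shrink. Thus the plug-in proposal of BGS cannot work for all directions, while their prediction that $\cT$ governs the problem is correct for the modified matrix. By Proposition \ref{Prop_threshold}, in a factor model with separable Gaussian noise no method works for all directions below $\theta^c$, even if the noise law is known. See \citet{ZM} for the corresponding threshold with isotropic random directions.

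\subsection{Mathematical contributions}

Up to a negligible error, $1-\mathbf H/\theta$ is the weighted Bethe Hessian of \citet{WF} and \citet{SKZ}. \citet{SM} show for sparse weighted graphs that the associated non-backtracking matrix has outliers at the strengths themselves, once these exceed both the square root of the spectral radius of the variance matrix and the largest weight. \citet{DCT} estimate a model parameter from the vanishing of a Bethe Hessian eigenvalue, and \citet{SZ} and \citet{DM} analyze its outliers in block models. The choice of the statistic and the form of $\theta^c$ come from this literature. Our contribution is the distribution theory.

Tracy--Widom limits at regular edges are known for correlated matrices \citep{AEKS} and for heterogeneous Gram matrices \citep{DY}. \citet{LZ} obtain the critical law when the entries are independent and symmetric and the variances have constant row sums. These theorems do not give \eqref{eq_intro}. We need a critical spike in anisotropic noise, a diagonal computed from the same data, and every scale between the critical window and strong signals.

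The proof has two comparison steps. The first replaces the noise by Gaussian noise, in the spirit of \citet{EYY}. We use coordinates in which each derivative gains a small factor, and we build the needed resolvent bounds into the test function. Two matching moments then suffice, and the interpolating matrices need no local law. The second step deforms the covariance into that of the Gaussian Orthogonal Ensemble (GOE). Such flows go back to \citet{LS}. For the Bethe Hessian the required cancellation reduces to the conservation of four explicit quantities. Dyson Brownian motion is not used, and regularity of the edge does not have to be assumed.

\subsection{Outline of the paper}

Section \ref{Section_models} describes the models. Section \ref{Section_sets} constructs the confidence set, and Section \ref{Section_asymptotics} states the limit theorem behind it. Section \ref{Section_extensions} lists what remains open, and Section \ref{Section_conclusion} concludes. Appendix \ref{Appendix_A} contains the resolvent estimates and the comparisons, and Appendix \ref{Appendix_B} deduces the theorems.

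\section{Signal plus noise models with unknown noise}\label{Section_models}

\subsection{Symmetric model and factor model}

We observe the real symmetric $N\times N$ matrix
\begin{equation}\label{eq_model}
 A=P+W,\qquad P=\sum_{j=1}^r\theta_j\,\bu_j\bu_j^\T ,
\end{equation}
with deterministic orthonormal directions $\bu_j$ and real strengths $\theta_1\ge\dots\ge\theta_r$. Zero and negative strengths are allowed, and we set $\theta_0=+\infty$, $\theta_{r+1}=-\infty$. All parameters may depend on $N$. Eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are listed in decreasing order.

A factor model is an $n\times m$ matrix $X=\sum_j\theta_j\mathbf a_j\mathbf b_j^\T+\mathcal E$ with orthonormal loadings $\mathbf a_j$ and orthonormal factors $\mathbf b_j$. We put $N=n+m$ and
$A=\left(\begin{smallmatrix}0&X\\X^\T&0\end{smallmatrix}\right)$.
This is \eqref{eq_model} with strengths $\pm\theta_j$ and directions $(\mathbf a_j,\pm\mathbf b_j)/\sqrt2$.

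\subsection{The noise}

The set $\{1,\dots,N\}$ is partitioned into known clusters, and $i\sim i'$ means that $i$ and $i'$ lie in the same cluster. In a factor model the clusters are groups of series and groups of periods. For an unordered pair $e=\{I,J\}$ of distinct clusters, $W_e$ is the matrix obtained from $W$ by keeping the blocks $I\times J$ and $J\times I$ and setting all other entries to zero. Sums over $e$ run over all such pairs.

Let $\cB$ be the space of block-diagonal matrices with the Hilbert--Schmidt product $\langle\cdot,\cdot\rangle$, and let $\bd(T)$ be the block-diagonal part of $T$. Scalars stand for multiples of the identity. The \emph{variance operator} on $\cB$ is
$$
 \cS[T]=\sum_e\E\,W_eTW_e .
$$
For singleton clusters it is the matrix of variances $(\E W_{ij}^2)_{i\ne j}$.

\begin{assumption}\label{Assumption}
For constants $L$ and $\mu_1,\mu_2,\dots$ that do not depend on $N$:
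\begin{enumerate}
\item[(A1)] Each cluster has at most $L$ elements. The blocks of $W$ on and above the diagonal are independent and centered, and $\E|\sqrt NW_{ij}|^p\le\mu_p$ for all $i,j,p$.
\item[(A2)] $\sum_{k=1}^L\cS^k[T]\ge\tr T/(LN)$ for each complex Hermitian $T\ge0$ in $\cB$.
\item[(A3)] $r\le L$, $\|\bu_j\|_\infty\le N^{-1/2}(\log N)^L$, and $\langle U_j,\cS[U_j]\rangle\ge1/(LN)$, where $U_j=\bd(\bu_j\bu_j^\T)$.
\end{enumerate}
\end{assumption}

Condition (A2) and the last part of (A3) say that the noise is not degenerate. They hold for a suitable $L$ if the covariance matrix of each off-diagonal block of $W$ is at least $c/N$. In a factor model they hold if $n\asymp m$ and the same is true of each block of $\mathcal E$. Indeed, for such a block $\E W_{IJ}T_JW_{JI}\ge c\tr T_J/N$.

The operator $\cS$ is self-adjoint and preserves positive semidefinite matrices. Its largest eigenvalue is simple and has a positive definite eigenvector $R$, see Lemma \ref{Lemma_Perron}. We define the threshold $\theta^c>0$ and two constants by
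\begin{equation}\label{eq_constants}
 \cS[R]=(\theta^c)^2R,\qquad \tr R^3=1,\qquad \kappa_1=\tr R,\qquad\kappa_2=\tr R^2 .
\end{equation}
Then $\theta^c\asymp1$, $\kappa_1\asymp N^{2/3}$, and $\kappa_2\asymp N^{1/3}$. We say that the index $q$ is \emph{separated at level $\theta$} if
\begin{equation}\label{eq_gap}
 \theta_{q-1}\ge(1+1/L)\,\theta\qquad\text{and}\qquad\theta_{q+1}\le(1-1/L)\,\theta .
\end{equation}

\subsection{Two obstructions}

\begin{proposition}\label{Prop_eigenvalues}
Consider the $m\times m$ one-factor models that satisfy Assumption \ref{Assumption} with a large $L$ and have independent Gaussian noise of variance $1/m$ in some rows and $2/m$ in the others. Let $\mathcal C$ be a function of the singular values of $X$ with asymptotic coverage at least $1-\alpha$ for $\theta_1$, uniformly over these models. For every $s>0$ there is a sequence of such models with $\theta_1\to\sqrt s$ along which
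$$
 \Prob\bigl(\operatorname{diam}\mathcal C\ge\sqrt{s+1}-\sqrt s-o(1)\bigr)\ge1-2\alpha-o(1).
$$
\end{proposition}

\begin{proposition}\label{Prop_threshold}
Let $n\asymp m$ and $\mathcal E=\Sigma^{1/2}Z\Gamma^{1/2}$, where $Z$ has i.i.d.\ $\mathcal N(0,1)$ entries and $\Sigma,\Gamma$ are known block-diagonal matrices with all eigenvalues of order $N^{-1/2}$. Then $(\theta^c)^2=\|\Sigma\|_{\HS}\|\Gamma\|_{\HS}$. If $\limsup\theta/\theta^c<1$, no test of $X=\mathcal E$ against $X=\theta\mathbf a\mathbf b^\T+\mathcal E$ has both error probabilities tending to zero uniformly over the directions allowed by {\rm(A3)}.
\end{proposition}

\section{Construction of confidence sets}\label{Section_sets}

\subsection{Transition process}

Let $\mathfrak a_1>\mathfrak a_2>\dots$ be the Airy$_1$ point process, and let $\xi_j$ be independent standard Gaussians. BGS define
$$
 \mathcal G(w)=\lim_{x\to-\infty}\Bigl[\sum_{\mathfrak a_j>x}\frac{\xi_j^2}{w-\mathfrak a_j}-\frac2\pi\sqrt{-x}\Bigr]
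$$
and let $\cT(\Theta)$ be the solution $w>\mathfrak a_1$ of $\mathcal G(w)=-\Theta$. They tabulate its quantiles. They also prove that $\cT$ is an increasing bijection of $\mathbb R$ onto $(\mathfrak a_1,\infty)$, and that
\begin{equation}\label{eq_T_Gauss}
 \frac{\cT(\Theta)-\Theta^2}{2\sqrt\Theta}\xrightarrow{d}\mathcal N(0,1),\qquad\Theta\to+\infty .
\end{equation}
We put $\cT(-\infty)=\mathfrak a_1$ and write $F_\Theta$ for the distribution function of $\cT(\Theta)$. Conditioning on all variables but $\xi_1$ shows that $\cT(\Theta)$ has no atoms. Hence $F_\Theta(y)$ is continuous on $[-\infty,\infty)\times\mathbb R$.

\subsection{The statistic}

Fix a sequence $k_N\to\infty$ with $k_N\le\log N$. Let $\widehat P$ be the part of the spectral decomposition of $A$ with eigenvalues larger than $k_N$ in absolute value, and let $\widehat W=A-\widehat P$. This step only removes very strong signals. Define
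\begin{equation}\label{eq_statistic}
 \mathbf H(\theta)=\widehat P+\sum_e\Bigl(\widehat W_e-\frac{\widehat W_e^2}{\theta}+\frac{\widehat W_e^3}{\theta^2}\Bigr),\qquad
 \Lambda_q(\theta)=\frac{\lambda_q(\mathbf H(\theta))}{\theta}-1 .
\end{equation}
Let $\widehat\cS[T]=\sum_e\widehat W_eT\widehat W_e$, and obtain $\widehat\theta^c,\widehat\kappa_1,\widehat\kappa_2$ from $\widehat\cS$ by \eqref{eq_constants}. For a unit eigenvector $\widehat\bv$ corresponding to $\lambda_q(\mathbf H(\theta))$, put
\begin{equation}\label{eq_Vhat}
 \widehat p=\bd(\widehat\bv\widehat\bv^\T),\qquad
 \widehat V(\theta)=\frac2{\theta^2}\bigl\langle\widehat p,\widehat\cS[\widehat p]\bigr\rangle-\frac2{\theta^4}\bigl\|\widehat\cS[\widehat p]\bigr\|_{\HS}^2 .
\end{equation}
The first term is the usual cluster-robust variance. The second is a correction for weak signals.

\begin{procedure}\label{Procedure}
Fix $\alpha\in(0,1)$. For $\theta\ge0$ put $\theta^\sharp=\max\{\theta,\widehat\theta^c(1-k_NN^{-1/3})\}$.
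\begin{enumerate}
\item If $\theta\le\widehat\theta^c(1+1/k_N)$, put $\widehat\Theta=\widehat\kappa_2(\theta^\sharp/\widehat\theta^c-1)$ and accept $\theta$ when
$$\alpha/2\le F_{\widehat\Theta}\bigl(\widehat\kappa_1\Lambda_q(\theta^\sharp)+\widehat\Theta^2\bigr)\le1-\alpha/2 .$$
\item Otherwise accept $\theta$ when $\Lambda_q(\theta)^2\le z_{\alpha/2}^2\widehat V(\theta)$, where $z_{\alpha/2}$ is the Gaussian quantile.
\end{enumerate}
The confidence set $\mathcal C_q$ consists of all accepted values.
\end{procedure}

\begin{theorem}\label{Theorem_coverage}
The following limits hold as $N\to\infty$, uniformly over the models that satisfy Assumption \ref{Assumption} with given constants.
\begin{enumerate}
\item[(a)] If $\theta_q\in[0,\infty)$ and $q$ is separated at level $\max(\theta_q,\theta^c)$, then $\Prob(\theta_q\in\mathcal C_q)\to1-\alpha$.
\item[(b)] With or without separation, $\displaystyle\sup_{\theta\in\mathcal C_q}\Bigl|\frac{\max(\theta,\theta^c)}{\max(\theta_q,\theta^c)}-1\Bigr|\to0$ in probability.
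\end{enumerate}
\end{theorem}

\subsection{Implications and interpretations}

The procedure needs the clusters, but it needs neither the rank nor a model for the variances. It also never locates a spectral edge by fitting. The hypothesis itself places the eigenvalue at $\theta$, and the distance to the edge is quadratic in $\theta-\theta^c$.

Suppose that $q$ is separated. If $\theta_q$ exceeds $\theta^c$ by a fixed factor, part (b) shows that the set excludes all subcritical values with probability tending to one. If $\theta_q$ is below $\theta^c$ by a fixed factor, the procedure reduces to a Tracy--Widom test that accepts or rejects all such values together.

\section{Asymptotics through the transition process}\label{Section_asymptotics}

Fix a deterministic test value $\theta$ and write $\bu=\bu_q$, $U=U_q$. Define
$$
 \Theta=\kappa_2\Bigl(\frac\theta{\theta^c}-1\Bigr),\qquad
 \Xi=\frac{1-\theta/\theta_q}{\bu^\T R\bu},\qquad
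 \Delta=N^{-1/2}\Bigl(N^{-1/3}+\bigl(1-\theta^c/\theta\bigr)_+\Bigr)^{-1/2},
$$
with $\Xi=-\infty$ if $\theta_q=0$. For $\theta>\theta^c$ put $\cS_\theta=\cS/\theta^2$ and
$$
 \fn=\tr\,(1-\cS_\theta)^{-1}[U],\qquad p=\fn^{-1}(1-\cS_\theta)^{-1}[U],\qquad V=2\bigl\langle p,\cS_\theta(1-\cS_\theta)[p]\bigr\rangle .
$$

\begin{theorem}\label{Theorem_limit}
Suppose that Assumption \ref{Assumption} holds, $\theta\ge\theta^c(1-N^{-1/3}\log N)$, and $q$ is separated at level $\theta$.
\begin{enumerate}
\item[(i)] Let $\theta/\theta^c\to1$, and assume that either $\theta_q-\theta=O(\Delta)$ or $0\le\theta_q\le\theta\le\theta^c$. Then
$$
 \sup_y\bigl|\Prob\bigl(\kappa_1\Lambda_q(\theta)+\Theta^2\le y\bigr)-F_{\Theta+\Xi}(y)\bigr|\to0 .
$$
\item[(ii)] Let $\Theta\to+\infty$ and $\theta_q-\theta=O(\Delta)$, with no upper bound on $\theta$. Then
$$
 V^{-1/2}\Bigl(\Lambda_q(\theta)-\frac{1-\theta/\theta_q}{\fn}\Bigr)\xrightarrow{d}\mathcal N(0,1).
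$$
\end{enumerate}
\end{theorem}

Under the hypothesis $\theta_q=\theta$ we have $\Xi=0$, which gives \eqref{eq_intro}. Near the threshold the direction therefore affects the power of the test, but not its size. The theorem gives the local power at distance $\Delta$, which is $N^{-1/3}$ at the threshold and $N^{-1/2}$ away from it. These are the same orders as for known i.i.d.\ noise.

\begin{remark}
For the GOE, $\theta^c\sim1$, $\kappa_1=N^{2/3}$, and $\kappa_2=N^{1/3}$. For an $n\times m$ factor model with i.i.d.\ noise of variance $1/m$ and $\gamma^2=n/m$, formula \eqref{eq_constants} gives
$$
 \theta^c=\sqrt\gamma,\qquad\kappa_1=n^{2/3}\gamma^{-1}(1+\gamma)^{2/3},\qquad\kappa_2=2n^{1/3}(1+\gamma)^{-2/3}.
$$
After passing to squared strengths and squared singular values, these become the constants $\gamma(1+\gamma)^{4/3}$ and $\gamma^{-1}(1+\gamma)^{-2/3}$ that BGS find by a separate computation.
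\end{remark}

\section{Extensions}\label{Section_extensions}

We do not treat dependence between clusters, so general stationary serial correlation remains open. We also do not treat nearly equal strengths, localized directions, or heavy tails. The threshold $\theta^c$ is shown to be optimal only for separable Gaussian noise and least favorable directions. For other laws, reweighting or transforming the entries may lower it. All results are asymptotic, and we have not studied the choice of $k_N$ in finite samples.

\section{Conclusion}\label{Section_conclusion}

Under unknown heteroskedasticity, the eigenvalues of the data do not determine the strength of a signal. An eigenvalue of the Bethe Hessian does, down to an explicit threshold. For separated, delocalized signals and clusters of bounded size, its fluctuations are described by the transition process and its Gaussian limit, with constants that can be estimated. The quantiles tabulated for i.i.d.\ Gaussian noise can therefore be used for this much larger class of models.

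\appendix

\section{Resolvent estimates and two comparisons}\label{Appendix_A}

\subsection{Conventions}

Uniform statements are proved along arbitrary sequences of models, and we pass to subsequences freely. An event holds with overwhelming probability (w.o.p.) if its probability is $1-O(N^{-D})$ for each $D$. We write $X\prec\phi$ if $|X|\le N^a\phi$ w.o.p.\ for each $a>0$. For a matrix, $G_{\bx\by}=\bx^\T G\by$, and $G\prec\phi$ means that $G_{\bx\by}\prec\phi$ uniformly over deterministic unit vectors. Such bounds hold simultaneously for all values of a bounded spectral parameter by a union bound over a polynomial net.

We fix a small absolute constant $\delta>0$. A constant $C$ in an exponent does not depend on $\delta$. We write $X=\tO(\phi)$ if $|X|\le N^{C\delta}\phi$.

The entries of matrices in $\cB$ are indexed by the $O(N)$ pairs $\bi=(i,i')$ with $i\sim i'$. The kernel of $\cS$ is $\cS_{\bi\bk}=\E W_{ik}W_{i'k'}$ for $i\not\sim k$ and zero otherwise. It is symmetric and $O(1/N)$. Thus $\|\cS[T]\|\le CN^{-1/2}\|T\|_{\HS}$. For a general matrix we put $\cS[T]=\cS[\bd(T)]$. Let $\sR=N^{1/3}R$, let $\Pi$ be the orthogonal projection of $\cB$ onto $\sR$, and let $\Pi^\perp=1-\Pi$.

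\begin{lemma}\label{Lemma_Perron}
We have $c\le\sR\le C$ and $\theta^c\asymp1$, and all other eigenvalues of $\cS$ are at most $(\theta^c)^2-c$. If $\theta/\theta^c\to1$, the operator $\mathcal R=(1-\cS_\theta)^{-1}\Pi^\perp$ has kernel $\delta_{\bi\bk}+O(1/N)$.
\end{lemma}

\begin{proof}
The map $\mathcal P=\sum_{k\le L}\cS^k$ satisfies $\mathcal P[T]\asymp\tr T/N$ for $T\ge0$. Applying this to a Perron eigenvector gives the first two claims. For small $c$, the self-adjoint map $\mathcal P-c\Pi$ preserves positivity and has the positive definite eigenvector $\sR$, so its norm is the corresponding eigenvalue. This gives the gap. Finally, $\mathcal R$ is bounded and $\mathcal R=\Pi^\perp+\cS_\theta\Pi^\perp+\cS_\theta\mathcal R\cS_\theta$.
\end{proof}

\emph{In the rest of this appendix we delete the diagonal blocks of $W$ and divide by $\theta$.} Thus $W$ and $\cS$ stand for $W/\theta$ and $\cS_\theta$. Let $\rho=(\theta^c/\theta)^2$ be the top eigenvalue of $\cS$, and put $\eps=1-\rho$ and $\sigma_0=N^{-1/3+\delta^2}$. There are two regimes:
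$$
 \text{(C)}\quad\eps=O(\sigma_0),\ \ \sigma:=\sigma_0;\qquad\qquad\text{(S)}\quad\eps\ge\sigma_0,\ \ \sigma:=\eps .
$$
In both we set
$$
 \psi=(N\sigma)^{-1/2},\qquad\ell=(\sigma/N)^{1/2},\qquad\text{so that}\qquad N\psi\ell=1,\quad N\sigma^3\ge N^{3\delta^2}.
$$
We use two noise matrices,
$$
 H^\circ=W-\cS[1],\qquad H^\star=\sum_eW_e(1+W_e)^{-1},
$$
and we write $H^G$ for $H^\circ$ built from Gaussian noise with the same covariance. For any of these matrices $H$,
$$
 G(\omega)=(1+\omega-H)^{-1},\qquad Y(\omega)=G(\omega)-1 .
$$

A Gaussian matrix with kernel $\cS$ is $W=(Z+Z^\T)/\sqrt2$, where $Z$ has independent Gaussian blocks with $\E Z_{ik}Z_{i'k'}=\cS_{\bi\bk}$. This definition allows diagonal blocks, and the kernel $\delta_{ii'}\delta_{kk'}/N$ gives the GOE. Let $\partial_{\bx\by}$ be the derivative in the direction $\bx\by^\T+\by\bx^\T$. Define the vector $\bx^\bk$ by $(\bx^\bk)_a=\sum_ix_i\cS_{(i,a)\bk}$, so that $\|\bx^\bk\|\le C\|\bx\|/N$. Then $(\cS[T]G)_{\bx\by}=\sum_\bk T_\bk G_{\bx^\bk\by}$, and Gaussian integration by parts gives
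\begin{equation}\label{eq_IBP0}
 \E\bigl[(WG)_{\bx\by}\Phi\bigr]=\sum_\bk\E\bigl[(G_{k\bx^\bk}G_{k'\by}+G_{kk'}G_{\bx^\bk\by})\Phi+G_{k\by}\,\partial_{\bx^\bk k'}\Phi\bigr].
\end{equation}
Since $Y=(W-\cS[1]-\omega)G$, for scalar $\omega$ we get
\begin{equation}\label{eq_IBP}
 \E[Y_{\bx\by}\Phi]=\sum_\bk\E\bigl[(G_{k\bx^\bk}G_{k'\by}+Y_{kk'}G_{\bx^\bk\by})\Phi+G_{k\by}\,\partial_{\bx^\bk k'}\Phi\bigr]-\omega\,\E[G_{\bx\by}\Phi].
\end{equation}

\subsection{A local law to the right of the spectrum}

Call a bounded real symmetric $h\in\cB$ \emph{admissible} if $h\ge C_1\sigma^2$ in regime (C), or $h\ge-c_1\sigma^2$ in regime (S). Here $C_1$ is large and $c_1$ is small.

\begin{lemma}\label{Lemma_M}
For $\omega=h+\ii\eta$ with admissible $h$ and bounded $\eta\ge0$, the equation
$M^{-1}=1+\omega-\cS[M-1]$
has a bounded solution $M(\omega)\in\cB$ with $\im M\le0$, which is real for $\eta=0$. For any two such solutions $M,M'$, the map $T\mapsto T-M\cS[T]M'$ has an inverse of norm $O(1/\sigma)$ on $(\cB,\|\cdot\|)$. Consequently $M$ is $O(1/\sigma)$-Lipschitz in $\omega$. In regime {\rm(S)}, $M(0)=1$. For scalar $h\ge0$, $\|M(h)-1\|\le C(\sqrt h+\max(-\eps,0))$.
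\end{lemma}

\begin{proof}
Let $\bar M=1+a\sR$, with $a=-C_0\sigma$ in (C) and $a=c_0\sigma$ in (S). For suitable constants,
$$
 \bar M^{-1}+\cS[\bar M-1]=1-\eps a\sR+a^2\sR^2\bar M^{-1}\le1+h,\qquad\cS[\bar M\sR\bar M]\le(1-c\sigma)\sR .
$$
If $\re M^{-1}\ge\bar M^{-1}$, then $\|\bar M^{-1/2}M\bar M^{-1/2}\|\le1$, and so $\re M\le\bar M$. By the first inequality, the map $M\mapsto(1+\omega-\cS[M-1])^{-1}$ sends the set of such $M$ into a compact subset of itself. By the second, the self-adjoint positive map $T\mapsto\bar M^{1/2}\cS[\bar M^{1/2}T\bar M^{1/2}]\bar M^{1/2}$ has norm at most $1-c\sigma$. Hence $T\mapsto M\cS[T]M'$ contracts the norm $\|\bar M^{-1/2}T\bar M^{-1/2}\|_{\HS}$ by this factor.

This gives a unique fixed point and the bound on the inverse in the Hilbert--Schmidt norm. The inequality $\|\cS[T]\|\le CN^{-1/2}\|T\|_{\HS}$ transfers the bound to the operator norm. The iteration preserves the sign of $\im M$, and it preserves reality when $\eta=0$. The Lipschitz bound follows from $M-M'=M(\omega'-\omega+\cS[M-M'])M'$.

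Let $h\ge0$ be scalar. Then $y=M-1\le0$; in (S) this holds because the set defined by $\bar M=1$ is also preserved. The equation reads $-y+yM^{-1}y=h-\cS[y]$. Pairing with $\sR$ gives $\tr(\sR yM^{-1}y)=h\tr\sR+\eps\tr(\sR y)$, which bounds $N^{-1/2}\|y\|_{\HS}$ as claimed. Finally use $y=M(\cS[y]-h)$.
\end{proof}

The next proof adapts the recursive moment method of \citet{HKR} to Gaussian blocks.

\begin{lemma}\label{Lemma_local}
Let $H=H^G$ and let $h$ be admissible. Then $H<1+h$ w.o.p., and $G(h+\ii\eta)-M(h+\ii\eta)\prec\psi$ for $0\le\eta\le1$. There is $c>0$ such that $N^{-1}\tr B_0(G(h)-M(h))\prec N^{-c}\psi$ for bounded deterministic $B_0\in\cB$.
\end{lemma}

\begin{proof}
Fix $0<\delta_1\ll\delta^2$ and a large constant $K$, and let $N^{-\delta_1}\ell\le\eta\le K$. Put $g=\bd(G)$, $v=\cS[g-M]$, and $\cD=(W-\cS[g])G$. Then
\begin{equation}\label{eq_selfcons}
 (M^{-1}-v)G=1+\cD,\qquad\text{that is,}\qquad G-M=MvG+M\cD .
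\end{equation}
Suppose that $G-M\prec\phi$ with $\phi\le N^{\delta_1}$, and put $\zeta^2=(\eta/\sigma+\phi)/(N\eta)$. For real unit $\by$ we have $\|G\by\|^2=|\im G_{\by\by}|/\eta\prec N\zeta^2$.

{\bf Step 1: $\cD\prec(1+\phi)\zeta$.} Suppose that $\cD\prec\lambda$. In a symmetric direction $E$ we have $\partial\cD=EG+\cD EG-\cS[GEG]G$. Therefore, for unit $\bx,\by$,
$$
 N\,\partial_{\bx^\bk k'}\cD_{\bx\by}\prec(1+\lambda)|G_{k'\by}|+(1+\phi)(|x_{k'}|+\lambda+\zeta^2).
$$
Apply \eqref{eq_IBP0} with $\Phi=\cD_{\bx\by}^{p-1}\overline{\cD}{}_{\bx\by}^{\,p}$. Its middle term cancels $\cS[g]G$, and Cauchy--Schwarz in $\bk$ gives
$$
 \E|\cD_{\bx\by}|^{2p}\prec(1+\phi)\zeta\,\E|\cD_{\bx\by}|^{2p-1}+(1+\phi)\zeta(\zeta+\lambda)\,\E|\cD_{\bx\by}|^{2p-2}+N^{-p}.
$$
Hence $\cD\prec(1+\phi)\zeta+\sqrt{(1+\phi)\zeta\lambda}$. Iterating from $\lambda=N^C$ proves the claim.

{\bf Step 2: averages.} By Lemma \ref{Lemma_M}, there is $B\in\cB$ with $BM^{-1}-\cS[MB]=B_0$ and $\|B\|\le C/\sigma$. With $d=N^{-1}\tr B\cD$, equation \eqref{eq_selfcons} gives
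\begin{equation}\label{eq_dual}
 N^{-1}\tr B_0(g-M)=d+N^{-1}\tr Bv(g-M).
\end{equation}
The derivative of $d$ in the direction $E$ is $N^{-1}\tr(E\,GB_1G)$, where $B_1=B_0-Bv-\cS[(g-M)B]$ has norm $\prec1+\phi/\sigma$. We have $\|G\|_{\HS}\prec N\zeta$ and $\|G\|\le1/\eta$. So the same integration by parts gives the coefficients
$$
 CN^{-2}\|B\|\|G\|_{\HS}^2\prec\frac{\zeta^2}\sigma,\qquad
 CN^{-3}\|GB\|_{\HS}\|GB_1G\|_{\HS}\prec\frac{\zeta^2}{N\eta\sigma}+\frac{\zeta^4}{\sigma^2}
$$
in front of $\E|d|^{2p-1}$ and $\E|d|^{2p-2}$. Thus $d\prec\zeta\bigl(\zeta/\sigma+(N\eta\sigma)^{-1/2}\bigr)$.

{\bf Step 3: induction on $\eta$.} Let $\phi_*=\psi+1/(N\eta)$, so that $\phi_*\le N^{-\delta^2}\sigma$. Assume that $\zeta\le N^{C\delta_1}\phi_*$. Each entry of $v$ has the form $N^{-1}\tr B_0(g-M)$ with bounded $B_0$. If $\|v\|\le c\sigma$, then \eqref{eq_selfcons} gives $\|g-M\|\le C(\|v\|+\|\bd\cD\|)$. The last term of \eqref{eq_dual} can then be absorbed, so w.o.p.
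\begin{equation}\label{eq_dichotomy}
 \|v\|\le c\sigma\quad\Longrightarrow\quad\|v\|\le N^{-\delta^2/2}\phi_* .
\end{equation}
Once the conclusion holds, \eqref{eq_selfcons} and the formula for $(\cS[T]G)_{\bx\by}$ give $G-M\prec(1+\phi)^2\zeta$. Since $\zeta\le\phi_*+\sqrt{\phi\phi_*}$, iteration improves this to $G-M\prec\phi_*$.

At $\eta=K$ we have $\|G\|,\|M\|\le1/K$ and may take $\phi=1$. Then \eqref{eq_selfcons} directly gives $\|v\|\prec\psi$, which starts the induction. Suppose that $G-M\prec\phi_*$ at $\eta_1$. The function $\eta|\im G_{\by\by}|$ increases in $\eta$. Integrating $\partial_\eta G$ therefore gives the bound $\phi=N^{\delta_1}\min(1,\eta_1/\sigma+\phi_*)$ for $N^{-\delta_1}\eta_1\le\eta\le\eta_1$. For this $\phi$ we have $\zeta\le N^{C\delta_1}\phi_*$. By continuity of $v$, the conclusion of \eqref{eq_dichotomy} persists on this interval. After finitely many steps, for all $\eta\ge N^{-\delta_1}\ell$,
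$$
 G-M\prec\phi_*,\qquad N^{-1}\tr B_0(G-M)\prec N^{-\delta^2/2}\phi_* .
$$

{\bf Step 4: the real axis.} At $\eta=N^{-\delta_1}\ell$ we get $N^{-1}|\im\tr G|\prec N^{-\delta_1}\psi=N^{-2\delta_1}/(N\eta)$. The same holds with $h+x$ in place of $h$ for bounded $x\ge0$, and $\|H\|=O(1)$ w.o.p. Hence all eigenvalues of $1+h-H$ exceed $\eta$ w.o.p. Lowering $\eta$ further changes $G_{\by\by}$ by $O(|\im G_{\by\by}|)\prec N^{\delta_1}\psi$, and it changes $N^{-1}\tr B_0G$ by $O(N^{-1}|\im\tr G|)$. Since $\delta_1$ is arbitrary, the lemma follows.
\end{proof}

For non-Gaussian noise we only need a law far from the edge. We use the following special case of \citet[Theorem 2.1 and Corollary 2.3]{EKS}, whose assumptions on the decay of correlations hold for blocks of bounded size.

\begin{proposition}[\citealp{EKS}]\label{Prop_EKS}
Let $W$ satisfy {\rm(A1)} and let $D$ be a bounded deterministic symmetric matrix. Let $M(z)$ be the solution of $M^{-1}=z-D-\E[WMW]$ with $\im M<0$ for $\im z>0$, and let $\mathfrak S$ be the support of the measure with Stieltjes transform $N^{-1}\tr M$. Then w.o.p.\ the spectrum of $D+W$ is within $N^{-c}$ of $\mathfrak S$, and $(z-D-W)^{-1}-M(z)\prec N^{-1/2}$ for bounded $z$ at distance $N^{-o(1)}$ or more from $\mathfrak S$.
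\end{proposition}

By Lemma \ref{Lemma_M}, if $h-N^{-o(1)}$ is admissible, then for the non-Gaussian matrix $H^\circ$
\begin{equation}\label{eq_global}
 H^\circ<1+h\ \text{ w.o.p.},\qquad G(h)-M(h)\prec N^{-1/2}.
\end{equation}

\subsection{The supercritical Gaussian limit}

In regime (S) put $v_*=\fn^2V=2\langle U,\cS(1-\cS)^{-1}[U]\rangle$. Expanding in powers of $\cS$ and comparing with multiples of $\sR$, we get from (A2) and (A3)
\begin{equation}\label{eq_sizes}
 \fn\asymp1/\eps,\qquad v_*\asymp\psi^2/\theta^2,\qquad V\asymp\ell^2/\theta^2 .
\end{equation}

\begin{lemma}\label{Lemma_two}
In regime {\rm(S)}, let $H=H^G$, or let $H=H^\circ$ and $\eps=N^{-o(1)}$. For $G=G(0)$ and bounded symmetric $B\in\cB$,
$$
 (GBG)_{\bu\bu}-\fn\langle p,B\rangle\prec\eps^{-1}(N\eps^3)^{-1/4}.
$$
\end{lemma}

\begin{proof}
Let $s=\eps^2(N\eps^3)^{-1/4}$. By Lemma \ref{Lemma_local} or \eqref{eq_global}, $\|G(sB)\|\le C\eps^{-2}$ w.o.p.\ and $\|G\bu\|^2\prec N\psi^2=1/\eps$. Hence $G_{\bu\bu}(0)-G_{\bu\bu}(sB)-s(GBG)_{\bu\bu}\prec s^2\eps^{-3}$. The matrix $y=M(sB)-1$ satisfies $(1-\cS)[y]=-sB+y(\cS[y]-sB)$ and $\|y\|\le Cs/\eps$, so $y=-s(1-\cS)^{-1}[B]+O(s^2\eps^{-3})$. Replace both resolvents by $M$ and divide by $s$. The total error is $\psi/s+s\eps^{-3}$.
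\end{proof}

\begin{lemma}\label{Lemma_CLT}
In regime {\rm(S)} with $\theta=N^{o(1)}$ and $H=H^G$, we have $Y_{\bu\bu}(0)/\sqrt{v_*}\xrightarrow{d}\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Use \eqref{eq_IBP} with $\bx=\by=\bu$ and $\Phi=\exp(\ii t\re Y_{\bu\bu}/\sqrt{v_*})$. We work at $\omega=\ii N^{-10}$, which makes all terms polynomially bounded and changes them negligibly w.o.p. By Lemma \ref{Lemma_local},
$$
 G_{k\bu}\prec\psi,\qquad G_{k\bu^\bk}\prec\psi/N,\qquad G_{\bu^\bk\bu}-\cS[U]_\bk\prec\psi/N .
$$
The terms without a derivative are therefore $\prec\psi^2+|\tr\cS[U]Y|\prec N^{-c}\psi$. Next, $\partial_{\bu^\bk k'}Y_{\bu\bu}=2G_{\bu^\bk\bu}G_{k'\bu}$. By Lemma \ref{Lemma_two} with $B=N\cS[U]$, we have $2\sum_\bk G_{k\bu}G_{\bu^\bk\bu}G_{k'\bu}-v_*\prec N^{-c}\psi^2$. So the characteristic function satisfies $\varphi'(t)=-t\varphi(t)+o(1)$ locally uniformly.
\end{proof}

\subsection{Three observables}

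Put $\tau=N^{-\delta}$, $\eta=\tau^5\ell$, and $\psi_0=N^{5\delta^2}\psi$. Let $\mathcal V$ consist of the coordinate vectors and $\bu_1,\dots,\bu_r$, and define the event
$$
 \Omega=\bigl\{|Y_{\bx\by}(\ii\ell)|\le2\psi_0\text{ for all }\bx,\by\in\mathcal V\bigr\}.
$$
Write $G=G(\omega)$ and $G'=G(\omega')$. The identities $G-G'=(\omega'-\omega)G'^2+(\omega'-\omega)^2G'GG'$ and $\|G'\bx\|^2=|\im Y_{\bx\bx}(\omega')|/\im\omega'$ give
\begin{equation}\label{eq_propagate}
 |Y_{\bx\by}(\omega)|\le\Bigl(1+\frac{|\omega-\omega'|+|\omega-\omega'|^2\|G\|}{\im\omega'}\Bigr)\max_{\bx',\by'\in\{\bx,\by\}}|Y_{\bx'\by'}(\omega')| .
\end{equation}
In regime (C) take $\omega'=(C_1+\ii)\sigma^2$. Lemmas \ref{Lemma_M} and \ref{Lemma_local} then show that for $H^G$
\begin{equation}\label{eq_window}
 Y(\omega)\prec\sigma+\frac{\sigma^3+|\omega|^2/\sigma}{|\im\omega|}.
\end{equation}
In both regimes $Y(\ii\ell)\prec N^{3\delta^2}\psi$, so $\Omega$ holds w.o.p.\ for $H^G$.

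For real $|x|\le N^{3\delta^2}\ell$, put $d_j=1+x-\lambda_j(H)$ and
$$
 X_1=\frac1\pi\sum_j\bigl[2\arg(d_j+\ii\eta)-\arg(d_j+2\ii\eta)\bigr],\quad
 X_2=\sum_j\log\frac{d_j^2+4\eta^2}{d_j^2+\eta^2},\quad
 X_3=\frac{\re Y_{\bu\bu}(x+\ii\eta)}{\psi}.
$$
Both $X_1$ and $X_2$ have the form $-\int\tr\log(1+\omega-H)\dd\mu(\omega)$, where $\mu$ is a complex measure on the four points $x\pm\ii\eta$, $x\pm2\ii\eta$ with
\begin{equation}\label{eq_mu}
 \int\dd\mu=\int\omega\dd\mu=0 .
\end{equation}

Let $\mathbf U$ be the matrix whose columns are the $\bu_j$ with $\theta_j\ne0$, and let $n_+$ count positive eigenvalues. Computing the inertia of a bordered matrix by its two Schur complements gives
\begin{equation}\label{eq_inertia}
 n_+\Bigl(H+\frac P\theta-1-x\Bigr)=n_+(H-1-x)+n_+\Bigl(\mathbf U^\T Y(x)\mathbf U+\operatorname{diag}\bigl(1-\tfrac{\theta}{\theta_j}\bigr)\Bigr)-\#\{j:\theta_j<0\}.
\end{equation}

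\begin{lemma}\label{Lemma_reduction}
Let $q$ be separated at level $\theta$, let $\theta_q\ge0$, and put $\xi=(\theta/\theta_q-1)/\psi\in(-\infty,\infty]$. On $\Omega\cap\{X_2=O(\tau^5)\}$, the variable $X_1$ is within $O(\tau^5)$ of a nonnegative integer, and
$$
 \lambda_q(H+P/\theta)\le1+x\quad\Longleftrightarrow\quad X_1\le\tfrac12\ \text{ and }\ X_3+O(\tau^2)\le\xi .
$$
\end{lemma}

\begin{proof}
Let $w_j$ be the squared projection of $\bu$ on the $j$th eigenvector of $H$. If all $|d_j|\ge d$ for some $d\le\ell$, comparison with $\im G(\ii\ell)$ shows that on $\Omega$
\begin{equation}\label{eq_sums}
 \sum_jd_j^{-2}+N\sum_jw_jd_j^{-2}\le N^{C\delta^2}d^{-2}.
\end{equation}
The bound on $X_2$ gives $\sum_j\eta^2/d_j^2=O(\tau^5)$. Hence $X_1=n_+(H-1-x)+O(\tau^5)$, and we may take $d=c\tau^{5/2}\ell$. Then $|\psi X_3-Y_{\bu\bu}(x)|\le\eta^2\sum_jw_j|d_j|^{-3}\le\tau^2\psi$. By \eqref{eq_propagate}, $\mathbf U^\T Y(x)\mathbf U=\tO(\psi)$.

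For $j\ne q$ the numbers $1-\theta/\theta_j$ are bounded away from zero, and they are positive exactly when $j<q$ or $\theta_j<0$. Eliminating these indices in \eqref{eq_inertia} changes the $q$th diagonal entry by $\tO(\psi^2)\le\tau^2\psi$. So the left side of \eqref{eq_inertia} equals $n_+(H-1-x)+q-1+\mathbf 1\{X_3+O(\tau^2)>\xi\}$.
\end{proof}

A \emph{test function} is a product $F=f_1(X_1)f_2(X_2)f_3(X_3)$. Each $f_i$ is either identically $1$, or smooth with values in $[0,1]$, support in $[-N^{C\delta},N^{C\delta}]$, and $k$th derivative $O(\tau^{-6k})$. On $\Omega$ we have $X_3=\tO(1)$, so the events in Lemma \ref{Lemma_reduction} can be bounded above and below by test functions.

\subsection{First comparison: from the data to Gaussian noise}

\begin{proposition}\label{Prop_first}
In both regimes, $\Omega$ has probability tending to $1$ for $H^\star$, and $\E F(H^\star)-\E F(H^G)\to0$ for each test function.
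\end{proposition}

\begin{proof}
{\bf Step 1: coordinates.} Let $b=N^{-1/2+\delta^2}$. In both models replace $W_e$ by $0$ if $\|W_e\|>b$. This changes nothing w.o.p., and it changes moments by $O(N^{-100})$. Both matrices have the form $\sum_eT_e(1+T_e)^{-1}$ with independent $T_e$ supported on the two clusters of $e$. For $H^\star$ we have $T_e=W_e$. For $H^G$ we have $T_e=V_e(1-V_e)^{-1}$, where $V_e=W_e-\E W_e^2$ and $W_e$ is Gaussian.

In both cases $\|T_e\|\le Cb$, and the diagonal blocks of $T_e$ are $O(b^2)$. Since odd Gaussian moments vanish, in both cases
\begin{equation}\label{eq_moments}
 \E T_e=O(N^{-2}),\qquad\E\,T_e\otimes T_e=\E\,W_e\otimes W_e+O(N^{-2}).
\end{equation}
Let $G^e=1+Y^e$ be the resolvent with $T_e$ replaced by $0$. If $T_e=T$ and $V=T(1+T)^{-1}$, then $1-G^eV=(1-Y^eT)(1-V)$. Therefore
\begin{equation}\label{eq_cavity}
 G=G^e+G^eT(1-Y^eT)^{-1}G^e,\qquad\frac{\det G^e}{\det G}=\det(1-Y^eT)\det(1-V).
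\end{equation}
The last factor does not depend on $\omega$, so by \eqref{eq_mu} it does not affect $X_1$ or $X_2$.

{\bf Step 2: a cutoff.} Let $y_{\bx\by}=Y_{\bx\by}(\ii\ell)/\psi_0$ for $\bx,\by\in\mathcal V$, and fix an even $p\ge20/\delta^2$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and put $\cF=\chi(\|y\|_p^p)F$. For $H^G$ the cutoff equals $1$ w.o.p. It suffices to compare the expectations of $\cF$, because the case $F=1$ then shows that the cutoff can also be removed for $H^\star$.

Take each $T_e$ from $H^\star$ with probability $s$ and from $H^G$ otherwise, independently. Then $\frac{d}{ds}\E\cF$ is the sum over $e$ of the differences between the expectations under the two laws of $T_e$.

Fix a configuration, and let one $T_e$ vary in the ball $\|T\|\le Cb$. We may assume that $\cF$ is nonzero somewhere in the ball. By the resolvent identity, each $y_{\bx\by}$ then varies by $O(b/\psi_0)=O(N^{-4\delta^2})$, so $\|y\|_p\le3$ on the whole ball. Evaluate the weights $\pi_{\bx\by}=(|y_{\bx\by}|+N^{-3\delta^2})^{p-3}$ at the given configuration. They do not depend on $e$, and $\sum\pi_{\bx\by}\le CN^{6/p}$.

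{\bf Step 3: derivatives.} By \eqref{eq_propagate}, $Y^e_{\bx\by}=\tO(\psi)$ at the four spectral points. By \eqref{eq_cavity} and $\|\bu\|_\infty\le\psi_0$, the $k$th derivative of $F$ in $T$ is $\tO(\psi^k)$ for $1\le k\le3$.

Let $n\in\{0,1,2\}$ count how many of $\bx,\by$ are coordinate vectors from the clusters of $e$. By \eqref{eq_cavity}, the $k$th derivative of $y_{\bx\by}$ is $O(\psi_0^{k-n})=O(c_e^k)$, where $c_e=c_e(\bx,\by)=\psi_0^{1-n}$. Suppose that $\bx,\by$ lie in the same cluster of $e$, and that we differentiate in the direction $T_e/b$. Its diagonal blocks are $O(b)=O(\psi_0)$, so in this case we may take $c_e=1$. The chain rule and H\"older's inequality bound the $k$th derivative of $\cF$ by
$$
 \tO(\psi^k)+CN^{12/p}\sum_{\bx,\by}\pi_{\bx\by}\,c_e(\bx,\by)^k .
$$

Expand $\cF$ at $T_e=0$ to second order, with the remainder taken along the segment to $T_e$. For given $\bx,\by$, only $O(N)$ pairs $e$ have $n\ge1$. For the remainder, at most one pair has $c_e=\psi_0^{-1}$. By \eqref{eq_moments},
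$$
 \Bigl|\frac{d}{ds}\E\cF\Bigr|\le\tO(\psi+N^2b^3\psi^3)+CN^{18/p}\Bigl(\frac1{N\psi_0^2}+Nb^3+\frac{b^3}{\psi_0^3}\Bigr).
$$
Since $N^{-1/2}\le\psi\le N^{-1/3}$, this tends to zero for small $\delta$.
\end{proof}

\subsection{Second comparison: from Gaussian noise to the GOE}

\begin{proposition}\label{Prop_second}
In regime {\rm(C)}, put
$$
 \beta=N^{-2/3}\kappa_1,\qquad\beta'=N^{1/3}\bu^\T R\bu,\qquad\rho_1=1-N^{-1/3}\kappa_2\,\eps .
$$
Let $Z$ be a GOE matrix. Let $X_1',X_2',X_3'$ be the observables of $H^1=\sqrt{\rho_1}Z-\rho_1$, with $(x,\eta)$ replaced by $(\beta x,\beta\eta)$. Then each test function has the same expectation, up to $o(1)$, at the observables $(X_1,X_2,X_3)$ of $H^G$ and at $(X_1',X_2',\beta'X_3')$.
\end{proposition}

We first define the path. For $0\le s\le1$, let $\cS_s$ be a positive multiple of $(1-s)\cS+s\cS^{\mathrm{GOE}}$. Let $\rho_s$ and $\sR_s$ be its top eigenvalue and eigenvector. We fix the multiple, the normalization of $\sR_s$, and two numbers $\beta_s,\beta_s'$ with $\beta_0=\beta_0'=1$ by requiring that $\cS_0=\cS$, $\sR_0=\sR$, and
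\begin{equation}\label{eq_invariants}
 \tr\sR_s^3,\qquad(1-\rho_s)\tr\sR_s^2,\qquad\beta_s\tr\sR_s,\qquad\beta_s'\langle\sR_s,U\rangle\qquad\text{do not depend on }s .
\end{equation}
Since $\sR_1=1$, the endpoint values are those in the proposition. Lemma \ref{Lemma_Perron} holds uniformly along the path, and we stay in regime (C). Also $\dot\cS_{\bi\bk}=O(1/N)$ and $\|\dot\sR\|=O(1)$, where the dot denotes $d/ds$. We drop the index $s$ and put $\Psi=N^{-1/3}$.

By Fourier inversion it suffices to show that $\frac d{ds}\E\cF=\tO(N^{-1/6})$ for
$$
 \cF=\exp\Bigl(-\int\tr\log(1+\omega-H)\dd\mu+\int Y_{\bu\bu}\dd\nu\Bigr),\qquad|\cF|=1 .
$$
Here $\mu$ satisfies \eqref{eq_mu}, and the total variations of $\mu$ and $\nu$ are $\tO(1)$ and $\tO(\Psi^{-1})$. Along the path their atoms are dilated by $\beta_s$, and $\nu$ is also multiplied by $\beta'_s$. All errors below are polynomial in the Fourier variables, so the inversion costs a factor $N^{C\delta}$.

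At the atoms, $\omega=\tO(\Psi^2)$, and \eqref{eq_window} gives $Y_{\bx\by}=\tO(\Psi)$ w.o.p. Also $u_i=\tO(\Psi^{3/2})$. We have
$$
 \partial_{ij}\cF=2\sA_{ij}\cF,\qquad\sA_{ij}=\int Y_{ij}\dd\mu+\int G_{i\bu}G_{j\bu}\dd\nu=\tO(\Psi).
$$

A \emph{monomial} $\fm$ of degree $d$ in the pairs $\bi,\bj,\dots$ is a product of $d$ factors $Y_{ab}$ or $G_{a\bu}$, each evaluated at its own atom, in which each of the symbols $i,i',j,j',\dots$ fills exactly one slot $a$ or $b$. Write $[\fm]=\E[\fm\cF]$, so that $[\fm]=\tO(\Psi^d)$. Define $\fm^-$ by making whichever of the substitutions
$$
 Y_{ii'}(\omega)\to-\omega\delta_{ii'},\qquad G_{i\bu}G_{i'\bu}\to u_iu_{i'},\qquad Y_{ij}Y_{i'j'}\to\cS_{\bi(j,j')},\qquad Y_{ij'}Y_{i'j}\to\cS_{\bi(j',j)}
$$
applies, where $\bj$ is any other pair. If none applies, $\fm^-=0$.

\begin{lemma}\label{Lemma_monomials}
There are numbers $c=\tO(\Psi^d)$ and $c'=\tO(\Psi^{d+1})$, not depending on the indices, such that for pairs lying in distinct clusters
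\begin{align}
 [\fm]&=c\,\sR_\bi\sR_\bj\cdots+\tO(\Psi^{d+1}),\label{eq_ruleA}\\
 (1-\cS)[\fm]&=c'\,(\sR^2)_\bi\sR_\bj\cdots+[\fm^-]+\tO(\Psi^{d+3/2}).\label{eq_ruleB}
\end{align}
In \eqref{eq_ruleB} the operator $\cS$ acts on the variable $\bi$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq_onestep}
 (1-\cS)[\fm]=\sum_{a,\bk}\cS_{(i,a)\bk}\bigl[\fm^+\bigl((a,i'),\bk,\bj,\dots\bigr)\bigr]+[\fm^-]+\tO(\Psi^{d+3/2}),
\end{equation}
possibly with $i$ and $i'$ exchanged. Here $\fm^+$ is a fixed combination of monomials of degree $d+1$ with coefficients $\tO(1)$, and of degree $d+2$ with coefficients $\tO(\Psi^{-1})$.

Suppose that $i$ lies in a factor $Y_{iy}$, and write $\fm\cF=Y_{iy}\Phi$. By \eqref{eq_IBP},
$$
 [\fm]=\sum_{a,\bk}\cS_{(i,a)\bk}\,\E\bigl[(G_{ka}G_{k'y}+Y_{kk'}G_{ay})\Phi+G_{ky}\partial_{ak'}\Phi\bigr]-\omega\E[G_{iy}\Phi].
$$
The last term gives the first substitution if $y=i'$, and is otherwise $\tO(\Psi^{d+2})$.

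Take $\bk$ outside the clusters present in $\fm$, and insert $G=1+Y$. A Kronecker symbol can arise only as $\delta_{ai'}$. If $y=i'$, it comes from $G_{ay}$. Otherwise it comes from differentiating the factor that contains $i'$. In either case the resulting term is $\fm$ with $(i,i')$ replaced by $(k,k')$, and its sum is $\cS[\fm]$. Every other term has one more factor $Y$ or $\sA$, and contains each of $a,i',k,k'$ once. These terms form $\fm^+$.

There are $O(1)$ remaining pairs $\bk$, each with weight $O(\Psi^3)$. Their terms are $\tO(\Psi^{d+2})$ unless both $G_{ky}$ and the differentiated factor contribute Kronecker symbols. This requires that $y$ belong to another pair and that $\Phi$ contain the factor joining $i'$ to the second index of that pair. It gives the third or fourth substitution.

It remains to treat a monomial containing $G_{i\bu}G_{i'\bu}=Y_{i\bu}G_{i'\bu}+u_iY_{i'\bu}+u_iu_{i'}$. The first summand is expanded as above, and the last is the second substitution. In the middle one apply \eqref{eq_IBP} to $Y_{i'\bu}$. No other slot lies in its cluster, so each term gains a factor $\Psi$, and the total is $\tO(|u_i|\Psi^d)$. This proves \eqref{eq_onestep}.

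The right side of \eqref{eq_onestep} is $\tO(\Psi^{d+1})$. Apply $\mathcal R$ from Lemma \ref{Lemma_Perron} to get $\Pi^\perp[\fm]=\tO(\Psi^{d+1})$. The values at coinciding clusters enter with weight $O(1/N)$ and are negligible. Doing this in each variable proves \eqref{eq_ruleA}. Finally, apply \eqref{eq_ruleA} to $\fm^+$ and use $\sum_{a,\bk}\cS_{(i,a)\bk}\sR_\bk\sR_{ai'}=\rho(\sR^2)_\bi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop_second}]
The derivative of $\E\cF$ has three parts, coming from $\cS$, $\beta_s$, and $\beta_s'$.

{\bf The covariance.} This part is $\frac14\sum\dot\cS_{\bi\bj}\E\,\partial_{ij}\partial_{i'j'}\cF-\E[\tr(\dot\cS[1]\sA)\cF]$. The second term cancels the Kronecker symbols in $G_{ii'}$ and $G_{jj'}$. Pairs $\bi,\bj$ in the same cluster contribute $\tO(\Psi)$ by \eqref{eq_mu}. What remains is $\frac12\sum\dot\cS_{\bi\bj}\Gamma_{\bi\bj}$, with the symmetric kernel
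\begin{multline*}
 \Gamma_{\bi\bj}=\Bigl[\,2\sA_{ij}\sA_{i'j'}+\int(Y_{ii'}Y_{jj'}+Y_{ij'}Y_{i'j})\dd\mu\\
 +\int\bigl(Y_{ii'}G_{j\bu}G_{j'\bu}+Y_{jj'}G_{i\bu}G_{i'\bu}+Y_{ij'}G_{i'\bu}G_{j\bu}+Y_{i'j}G_{i\bu}G_{j'\bu}\bigr)\dd\nu\Bigr].
\end{multline*}
Apply \eqref{eq_ruleB}. The last two substitutions do not depend on $\omega$, so they integrate to zero against $\mu$. The first two give $\delta_{ii'}\mathsf a_\bj+U_\bi\mathsf b_\bj$, where by \eqref{eq_ruleA}
\begin{align*}
 \mathsf a_\bj&=-\Bigl[\int\omega Y_{jj'}\dd\mu+\int\omega G_{j\bu}G_{j'\bu}\dd\nu\Bigr]=\mathsf a\,\sR_\bj+\tO(\Psi^4),\\
 \mathsf b_\bj&=\Bigl[\int Y_{jj'}\dd\nu+2\int G_{j\bu}\dd\nu\int G_{j'\bu}\dd\nu\Bigr]=\mathsf b\,\sR_\bj+\tO(\Psi)
\end{align*}
for some scalars $\mathsf a,\mathsf b$. Hence, for distinct clusters and some scalar $\mathsf c$,
\begin{equation}\label{eq_Gamma}
 \bigl((1-\cS)\Gamma\bigr)_{\bi\bj}=Q_\bi\sR_\bj+\tO(\Psi^{7/2}),\qquad Q=\mathsf a+\mathsf b\,U+\mathsf c\,\sR^2,\qquad Q_\bi=\tO(\Psi^3).
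\end{equation}
Put $\lambda=\langle\sR,\dot\sR\rangle/\langle\sR,\sR\rangle$ and $\mathcal K=\lambda\Pi+\mathcal R\dot\cS\Pi+\frac12\mathcal R\dot\cS\Pi^\perp$. The kernel of $\mathcal K$ is $O(1/N)$. The second invariant in \eqref{eq_invariants} says that $\dot\rho=2\lambda(1-\rho)$. First-order perturbation theory gives $\Pi\dot\cS\Pi=\dot\rho\Pi$ and $\Pi^\perp\dot\sR=(\rho-\cS)^{-1}\Pi^\perp\dot\cS[\sR]$. Therefore
$$
 \dot\cS=(1-\cS)\mathcal K+\mathcal K^\T(1-\cS),\qquad\|\mathcal K[\sR]-\dot\sR\|=O(\sigma).
$$
By \eqref{eq_Gamma} and the symmetry of $\Gamma$, the first part equals
$$
 \sum_{\bi,\bj}\mathcal K_{\bi\bj}\bigl((1-\cS)\Gamma\bigr)_{\bi\bj}+\tO(\Psi)=\mathsf a\tr\dot\sR+\mathsf b\,\langle\dot\sR,U\rangle+\mathsf c\tr(\sR^2\dot\sR)+\tO(N\Psi^{7/2}).
$$

{\bf The dilation.} Since $\int\omega\dd\mu=0$, this part is
$$
 \frac{\dot\beta_s}{\beta_s}\sum_j\mathsf a_{(j,j)}=\frac{\dot\beta_s}{\beta_s}\,\mathsf a\tr\sR+\tO(\Psi).
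$$

{\bf The factor in $\nu$.} This part is $(\dot\beta_s'/\beta_s')\int[Y_{\bu\bu}]\dd\nu$. Use \eqref{eq_IBP} with $\bx=\by=\bu$ and $\Phi=\cF$. Up to errors $\tO(\Psi/N)$,
$$
 G_{k\bu^\bk}\approx0,\qquad G_{\bu^\bk\bu}\approx\cS[U]_\bk,\qquad\sA_{\bu^\bk k'}\approx\cS[U]_\bk\int G_{k'\bu}\dd\nu .
$$
Hence $\int[Y_{\bu\bu}]\dd\nu=\sum_\bk\cS[U]_\bk\mathsf b_\bk+\tO(\Psi)=\mathsf b\langle\sR,U\rangle+\tO(\Psi)$.

Add the three parts. The coefficients of $\mathsf c$, $\mathsf a$, and $\mathsf b$ vanish by the first, third, and fourth invariants in \eqref{eq_invariants}. The remainder is $\tO(N\Psi^{7/2})=\tO(N^{-1/6})$.
\end{proof}

\section{Proofs of the main statements}\label{Appendix_B}

Here $W$ and $\cS$ again have their original meaning. The matrices $H^\circ$, $H^\star$, $H^G$ keep the normalization of Appendix \ref{Appendix_A}.

\subsection{Residuals and estimated constants}

\begin{lemma}\label{Lemma_residual}
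Uniformly in $\theta\ge\theta^c/2$,
\begin{equation}\label{eq_close}
 \bigl\|\mathbf H(\theta)/\theta-P/\theta-H^\star\bigr\|\prec N^{-1}/\theta,\qquad\|H^\star-H^\circ\|\prec N^{-1/2}/\theta^2 .
\end{equation}
Moreover, $\|\widehat\cS-\cS\|\prec N^{-1/2}$, $\widehat\cS_{\bi\bk}\prec N^{-1}$, $\widehat\theta^c-\theta^c\prec N^{-1}$, and $\widehat\kappa_i/\kappa_i-1\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
For a large constant $K$, define $\|\bx\|_*=\sup_{k\ge0}K^{-k}\|W^k\bx\|_\infty$. Call a vector \emph{flat} if $\|\bx\|_*\prec N^{-1/2}$. Proposition \ref{Prop_EKS} on the circle $|z|=K$ shows that $\|W\|<K$ w.o.p.\ and that each $\bu_j$ is flat. If $A\bv=\lambda\bv$ with $\|\bv\|=1$ and $|\lambda|>k_N$, then $\bv=W\bv/\lambda+P\bv/\lambda$ and $\|P\bv/\lambda\|\le2$. So $\bv$ is flat. There are at most $r$ such eigenvalues.

Let $Q$ be the projection onto the orthogonal complement of these eigenvectors, so that $\widehat W=QAQ$. Put $\mathbf z_j=\theta_jQ\bu_j=(\widehat W-QW)\bu_j$. Then $\|\mathbf z_j\|\le2k_N$ and
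$$
 \mathbf z_j=\sum_l\langle Q\bu_l,Q\bu_j\rangle\,\mathbf z_l-QW(1-Q)\bu_j .
$$
If $|\theta_l|\le k_N^2$, then $\mathbf z_l$ is flat. Otherwise $\|Q\bu_l\|\le2/k_N$, and the $l$th term can be absorbed. So all $\mathbf z_j$ are flat. Since $QPQ=\sum_j\mathbf z_j(Q\bu_j)^\T$, the matrix $E=\widehat W-W$ is a sum of $O(1)$ terms $\bx\by^\T$ with flat $\bx,\by$.

Thus the entries of $E$, $WE$, and $E^2$ are $\prec N^{-1}$. Together with $W_{ij}\prec N^{-1/2}$, this shows that replacing $\widehat W_e$ by $W_e$ changes the quadratic and cubic sums in \eqref{eq_statistic} by $\prec N^{-1}$ in norm. The remaining part of \eqref{eq_statistic} is $P+\sum_eW_e-\bd(E)$. The terms of order at least four in $H^\star$ have row sums $\prec N^{-1}/\theta$. This proves the first bound in \eqref{eq_close}. The second follows from $\|\sum_eW_e^2-\cS[1]\|+\|\sum_eW_e^3\|\prec N^{-1/2}$.

By the form of $E$, replacing $\widehat W$ by $W$ changes $\widehat\cS$ by $\prec N^{-1}$ in norm. After this replacement, $\widehat\cS-\cS$ has independent centered blocks of size $\prec N^{-1}$. Its norm is $\prec N^{-1/2}$ by the matrix Bernstein inequality, and its quadratic form at $\sR/\|\sR\|_{\HS}$ is $\prec N^{-1}$. By Lemma \ref{Lemma_Perron} and second-order perturbation theory, the top eigenvalue moves by $\prec N^{-1}$. The top eigenvector, scaled to the norm of $\sR$, moves by $\prec1$ in the Hilbert--Schmidt norm. So the traces of its first three powers have relative error $\prec N^{-1/2}$.
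\end{proof}

\subsection{The spiked GOE}

\begin{lemma}\label{Lemma_GOE}
Let $Z$ be a GOE matrix, $0\le\vartheta\le1+N^{-1/3+2\delta^2}$, and $\Theta'=N^{1/3}(\vartheta-1)$. The distribution function of $N^{2/3}(\lambda_1(Z+\vartheta\bu\bu^\T)-2)$ differs from $F_{\Theta'}$ by $o(1)$, uniformly.
\end{lemma}

\begin{proof}
For fixed $\Theta'$ this is proved in \citet{BV} and, in terms of $\cT$, in \citet[Section 4.3]{BGS}. For $\vartheta=0$ it is the Tracy--Widom limit. Monotonicity in $\vartheta$ and continuity of $F$ cover all sequences with $\Theta'$ bounded above.

Let $\Theta'\to\infty$, and put $\gamma=\vartheta-1$ and $z=\vartheta+1/\vartheta+2y\sqrt{\gamma/N}$ for a fixed $y$. Let $m_N(w)=N^{-1}\tr(w-Z)^{-1}$, and let $m$ be its semicircle limit. By \citet[Theorem 1.1 and Proposition 3.5]{BMP}, $\E|m_N(w)-m(w)|^2\le C(N\im w)^{-2}$ near $w=2$.

With probability tending to $1$, the function $m_N-m$ is analytic on the disc $|w-z|\le\gamma^2/2$. Then $|m_N-m|^{1/2}$ is subharmonic, and its boundary average has expectation $O((N\gamma^2)^{-1/2})$. Thus $m_N-m=O_\Prob(1/(N\gamma^2))$ on the disc of half the radius. In particular, $m_N(z)-m(z)=o_\Prob((N\gamma)^{-1/2})$ and $-m_N'(z)\sim1/(2\gamma)$.

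By rotation invariance, $\bu^\T(z-Z)^{-1}\bu$ has the law of $\sum_j\xi_j^2(z-\lambda_j)^{-1}/\sum_j\xi_j^2$. Since $N\gamma^3\to\infty$, the central limit theorem applies conditionally on the eigenvalues. So this variable is asymptotically Gaussian, with variance $1/(N\gamma)$ and mean $m(z)=1/\vartheta-(y+o(1))(N\gamma)^{-1/2}$. The top eigenvalue is at most $z$ exactly when the variable is at most $1/\vartheta$. Since $N^{2/3}(z-2)=\Theta'^2+2y\sqrt{\Theta'}+o(1)$, the claim follows from \eqref{eq_T_Gauss}.
\end{proof}

\subsection{Proof of Theorem \ref{Theorem_limit}}

Suppose first that $\Theta\to\infty$ and $\eps\to0$. Writing $(1-\cS_\theta)^{-1}=\eps^{-1}\Pi+\mathcal R$ gives
\begin{equation}\label{eq_overlap}
 \fn\sim\frac{\kappa_1\,\bu^\T R\bu}{2\Theta},\qquad V\sim\frac{4\Theta}{\kappa_1^2}.
\end{equation}
In this range $\Xi=O(\Theta^{-1/2})$, and \eqref{eq_T_Gauss} shows that (i) and (ii) are equivalent. It therefore suffices to prove (i) in regime (C) and (ii) in regime (S). By \eqref{eq_close} we may replace $\Lambda_q(\theta)$ by $\lambda_q(H^\star+P/\theta)-1$.

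{\bf Regime (C).} The claimed law of $\kappa_1\Lambda_q$ is concentrated on an interval of size $O(N^{2\delta^2})$ around zero. So we only need $\Prob(\Lambda_q\le x)$ for $|x|\le N^{3\delta^2}\ell/2$. Moving $x$ by $\tau\ell$, or $\Xi$ by $O(\tau)$, changes the claimed value by $o(1)$. This follows from the continuity of $F$, from \eqref{eq_T_Gauss}, and from $\Theta=O(N^{\delta^2})$.

On $\Omega$, the matrix $H^1$ has at most $N^{C\delta^2}$ eigenvalues within $O(N^{3\delta^2}\ell)$ of $1$. By averaging over $x$, we can move $x$ by at most $\tau\ell$, in either direction, so that with probability tending to $1$ no eigenvalue of $H^1$ is within $\tau^2\ell$ of $1+\beta x$. By monotonicity it suffices to treat such $x$. Then \eqref{eq_sums} gives $X_2'\le\tau^5$ with probability tending to $1$. By Propositions \ref{Prop_first} and \ref{Prop_second}, the same is true of the event $\Omega\cap\{X_2\le2\tau^5\}$ for $H^\star$.

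Apply Lemma \ref{Lemma_reduction} to $H^\star$, then the two comparisons, and then Lemma \ref{Lemma_reduction} to $H^1$ with a single spike. Up to $o(1)$, the probability $\Prob(\Lambda_q\le x)$ lies between the two numbers
$$
 \Prob\bigl(\lambda_1(H^1+\vartheta_\pm\bu\bu^\T)\le1+\beta x\bigr),\qquad1-\frac1{\vartheta_\pm}=-\frac{(\xi\pm\tau)\psi}{\beta'}=N^{-1/3}\bigl(\Xi+O(\tau)\bigr).
$$
Now $1-\sqrt{\rho_1}=N^{-1/3}\Theta+O(\sigma^2)$, and
$$
 \lambda_1(H^1+\vartheta\bu\bu^\T)-1=\sqrt{\rho_1}\,\bigl(\lambda_1(Z+\vartheta\rho_1^{-1/2}\bu\bu^\T)-2\bigr)-(1-\sqrt{\rho_1})^2 .
$$
If $\Xi\ge-N^{2\delta^2}$, then $N^{1/3}(\vartheta_\pm\rho_1^{-1/2}-1)=\Theta+\Xi+O(\tau)$. Otherwise both sides tend to $-\infty$. Since $N^{2/3}\beta=\kappa_1$, Lemma \ref{Lemma_GOE} proves (i).

{\bf Regime (S) with $\theta=N^{o(1)}$.} Let $x=O(\ell)$. For $H^G$, Lemma \ref{Lemma_local} gives $d_j\ge c\eps^2\ge\ell$ w.o.p. So $X_1$ and $X_2$ are $O(\tau^5)$ by \eqref{eq_sums}. Expanding the resolvent at $0$ and using Lemma \ref{Lemma_two} with $B=1$,
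$$
 \psi X_3-Y_{\bu\bu}(0)+x\fn\prec N^{-c}\psi .
$$
By \eqref{eq_sizes}, this error and $\tau\psi$ are both $o(\sqrt{v_*})$. Proposition \ref{Prop_first} and Lemmas \ref{Lemma_reduction} and \ref{Lemma_CLT} give
$$
 \Prob(\Lambda_q\le x)=\Prob\bigl(\sqrt{v_*}\,\mathcal N(0,1)-x\fn\le\theta/\theta_q-1\bigr)+o(1),
$$
which is (ii).

{\bf Regime (S) with $\theta\ge N^c$.} Put $t=1/\theta$ and $W'=\sum_eW_e$. By \eqref{eq_close} we may use $H^\circ=tW'-t^2\cS[1]$. As a function of $t$, the entry $Y_{\bx\by}(0)$ is w.o.p.\ analytic and bounded on a fixed disc $|t|\le2t_0$. By \eqref{eq_global} it is $\prec N^{-1/2}$ on $[0,t_0]$. Markov's inequality for its Taylor polynomial of degree $O(\log N)$ shows that its second derivative is also $\prec N^{-1/2}$ there. Hence $Y(0)-tW'\prec t^2N^{-1/2}$.

For $x=O(tN^{-1/2})$ we have $\|Y(x)-Y(0)+x\|=O(t|x|)$. So \eqref{eq_inertia} gives
$$
 \Lambda_q=tW'_{\bu\bu}+1-\theta/\theta_q+o_\Prob(tN^{-1/2}).
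$$
The variable $W'_{\bu\bu}$ is a sum of independent terms with total variance $2\langle U,\cS[U]\rangle\asymp1/N$, and it satisfies Lyapunov's condition. Since $\fn\to1$ and $V\sim2t^2\langle U,\cS[U]\rangle$, (ii) follows. \qed

\subsection{Proof of Theorem \ref{Theorem_coverage}}

\begin{lemma}\label{Lemma_Vhat}
If $\theta=\theta_q\ge\theta^c(1+1/(2k_N))$ and $q$ is separated at level $\theta$, then $\widehat V(\theta)/V\to1$ in probability.
\end{lemma}

\begin{proof}
Here $\eps=N^{-o(1)}$, and we use the resolvent of $H^\circ$. By \eqref{eq_global} and \eqref{eq_inertia}, for small $c$ the only eigenvalue of $H^\circ+P/\theta$ within $c\eps^2$ of $1$ is the $q$th one. It equals $1+x$ with $x\prec N^{-1/2}$, because the derivative of $Y_{\bu\bu}(x)$ is at most $-c$.

The corresponding eigenvector is proportional to $G(x)\mathbf U\mathbf c$, where $\mathbf c$ is a null vector of the last matrix in \eqref{eq_inertia}. By separation we may take $c_q=1$, and the other coordinates of $\mathbf c$ are $\prec N^{-1/2}$. Thus \eqref{eq_close} and the Davis--Kahan theorem give, for a suitable sign,
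$$
 \bigl\|\widehat\bv-G(0)\bu/\|G(0)\bu\|\bigr\|\prec N^{-1/2}.
$$
By \eqref{eq_global}, $\|\widehat\bv\|_\infty\prec N^{-1/2}$, so $\|\widehat p\|_{\HS}\prec N^{-1/2}$. Replacing $\widehat\cS$ by $\cS$ in \eqref{eq_Vhat} therefore costs $\prec\theta^{-2}N^{-3/2}$.

Apply Lemma \ref{Lemma_two} with $B=1$ and with $B$ equal to each symmetrized row of $N\cS$. It shows that all entries of $\cS[\widehat p-p]$ are $\prec N^{-5/4}$. The entries of $p$ and $\widehat p$ have bounded absolute sums. Hence $\widehat V-V\prec\theta^{-2}N^{-5/4}$, while $V\asymp\eps\theta^{-2}/N$.
\end{proof}

\begin{proof}[Proof of part (a)]
Put $\theta=\max\{\theta_q,\theta^c(1-k_NN^{-1/3})\}$. The index $q$ is separated at this level after doubling $L$. By Lemma \ref{Lemma_residual}, $\theta_q^\sharp-\theta\prec N^{-1}$. Hence $\Lambda_q(\theta_q^\sharp)-\Lambda_q(\theta)\prec N^{-1}$ and $\widehat\Theta-\Theta\prec N^{-1/2}(1+|\Theta|)$.

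Suppose that $\Theta$ is bounded above. Then $|\Theta|=O(\log N)$, the first rule is used, and the estimation errors are negligible. Either $\Xi=0$, or $\Xi\le0$ and $\Theta\to-\infty$. In both cases $F_{\Theta+\Xi}-F_\Theta\to0$ uniformly. By Theorem \ref{Theorem_limit}(i), the quantity tested in the first rule is asymptotically uniform on $[0,1]$.

Suppose that $\Theta\to\infty$, so that $\theta=\theta_q$. The first rule is used only when $\theta/\theta^c\to1$. By \eqref{eq_T_Gauss} and \eqref{eq_overlap}, it then accepts when $\Lambda_q/\sqrt V$ lies between $\pm|z_{\alpha/2}|+o_\Prob(1)$. By Lemma \ref{Lemma_Vhat}, the second rule has the same form whenever it is used. Theorem \ref{Theorem_limit}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
By Lemma \ref{Lemma_residual}, $\widehat V\prec N^{-1}$ uniformly in $\theta$, and both rules accept only if $\Lambda_q(\theta^\sharp)=o(1)$. Fix a small $\gamma>0$. We use \eqref{eq_close} and \eqref{eq_global}, which hold simultaneously for all $\theta\ge\theta^c(1-2k_NN^{-1/3})$ by a net in $1/\theta$.

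If $\theta_q\ge(1+\gamma)\theta$, take $x=c\gamma^2$. By Lemma \ref{Lemma_M}, $\|\mathbf U^\T Y(x)\mathbf U\|\le\gamma/4$ for small $c$. The last matrix in \eqref{eq_inertia} is then positive definite on the coordinates with $j\le q$ or $\theta_j<0$. Hence $\Lambda_q(\theta)\ge c\gamma^2-o(1)$.

If $\theta\ge(1+\gamma)\max(\theta_q,\theta^c)$, then $\eps\ge\gamma$, and the same bound holds at $x=-c\gamma^2$. The matrix is negative definite on the coordinates with $j\ge q$ and $\theta_j>0$. Hence $\Lambda_q(\theta)\le-c\gamma^2+o(1)$.

Since $\theta^\sharp=(1+o(1))\max(\theta,\theta^c)$ and $\gamma$ is arbitrary, (b) follows.
\end{proof}

\subsection{The two obstructions}

\begin{proof}[Proof of Proposition \ref{Prop_eigenvalues}]
Let $X=\sqrt t\,\mathbf a\mathbf f^\T+\mathcal E$, where $\mathbf f$ is an independent vector of i.i.d.\ $\mathcal N(0,1/m)$ variables. Given $\mathbf f$, this is a factor model of strength $\sqrt t\|\mathbf f\|=\sqrt t+o_\Prob(1)$, and it satisfies Assumption \ref{Assumption} with probability tending to $1$. Unconditionally, the columns of $\sqrt mX$ are i.i.d.\ Gaussian with covariance $\Sigma+t\mathbf a\mathbf a^\T$, where $\Sigma$ is diagonal with entries $1$ and $2$. The law of the singular values depends only on the spectrum of this covariance.

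Let $k=\lfloor m/2\rfloor$. In the first model $\Sigma$ has $k$ ones, $\mathbf a$ is spread evenly over these rows, and $t=s+1$. In the second $\Sigma$ has $k-1$ ones, $\mathbf a$ is spread evenly over the other rows, and $t=s$. In both models the spectrum consists of $s+2$, of $k-1$ ones, and of $m-k$ twos. So $\mathcal C$ has the same law in both. With probability at least $1-2\alpha-o(1)$ it contains a point $\sqrt s+o(1)$ and a point $\sqrt{s+1}+o(1)$. It remains to condition on a suitable $\mathbf f$ in the second model.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop_threshold}]
We have $\cS[T_1\oplus T_2]=\Sigma\tr(\Gamma T_2)\oplus\Gamma\tr(\Sigma T_1)$, which gives $\theta^c$. For the second claim we use the second moment method, as in \citet{PWBM}. Rotating within clusters, assume that $\Sigma$ and $\Gamma$ are diagonal. Take $a_i=\pm\Sigma_{ii}/\|\Sigma\|_{\HS}$ and $b_j=\pm\Gamma_{jj}/\|\Gamma\|_{\HS}$ with independent uniform signs. These directions are delocalized.

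Under pure noise, the second moment of the likelihood ratio of the mixture is
$$
 \E\exp\bigl(\theta^2\,\mathbf a^\T\Sigma^{-1}\mathbf a'\cdot\mathbf b^\T\Gamma^{-1}\mathbf b'\bigr)=\E\exp(\lambda S_1S_2),\qquad\lambda=(\theta/\theta^c)^2 .
$$
Here the primes denote independent copies, and $S_1,S_2$ are independent sums of random signs with unit variance. Using $\E e^{tS_i}\le e^{t^2/2}$ twice, we bound this by $\E e^{\lambda^2\xi^2/2}=(1-\lambda^2)^{-1/2}$ with a standard Gaussian $\xi$. By Cauchy--Schwarz, a test whose size tends to zero has average power tending to zero.
\end{proof}

\end{document}
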